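# The Loss Alone Collapses: Restricted Sampling and Exact Dimensional Collapse in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastively trained embeddings often occupy only a subspace of the available dimensions. Existing proofs of this *dimensional collapse* concern linear encoders or data made of finitely many classes, leaving open the case of unrestricted encoders with overlapping augmentations. We prove that in this case the normalized InfoNCE loss itself forces exact collapse when positive pairs have restricted support and each view carries bounded information about its source. For dual encoders such as CLIP, any uniform gap in the support bounds the rank of every minimizer, at every temperature. For a shared encoder such as SimCLR, the same holds when each anchor reaches at most a fraction $s$ of the data and the temperature exceeds $2/\log(1/s)$. The bounds do not depend on the embedding dimension, the size of the data space, or the number of negatives. In high enough dimension they cover every local minimizer. For the asymptotic shared loss, the temperature threshold and the rank bound both have the best possible leading constant.

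## 1. Introduction

Contrastive learning (CL) trains an encoder to place related observations close together on a sphere and unrelated ones far apart (van den Oord et al., 2018; Chen et al., 2020; Radford et al., 2021). The repulsive term favors a uniform distribution (Wang & Isola, 2020), so one might expect every dimension to be used. Jing et al. (2022) found instead that SimCLR embeddings lie in a proper subspace. They explained this for linear networks, left the nonlinear case open, and suggested that the answer would depend on network capacity.

One account therefore attributes collapse to the encoder, which either lacks capacity or is pushed toward low rank by training. We call this the ***Encoder Explanation***. It suggests that an unrestricted, perfectly optimized encoder should not collapse.

A second account attributes collapse to discrete structure in the data. If positive pairs come from finitely many disjoint classes, each class maps to one point (Awasthi et al., 2022). We call this the ***Class Explanation***. It says nothing about augmentations that overlap continuously.

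We establish a mechanism that needs neither. It starts from an observation of Zaliaduonis et al. (2026): the conditional distribution fitted by InfoNCE always has full support, whereas the positive-pair distribution may not. They showed that this mismatch rewards squeezing a block of coordinates, which destroys isometric recovery. We show that the same mismatch limits how many coordinates can be used at all. Our contributions are:

- A dimension-free rank bound for dual encoders under any uniform support gap, at every temperature, together with a full-support sampler that never collapses.
- A dimension-free rank bound for shared encoders above a critical temperature.
- Examples that locate the worst-case critical inverse temperature within an additive constant and match the shared rank bound asymptotically.
- Global optimality of all second-order stationary points, once the dimension exceeds a threshold independent of the size of the data space.

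## 2. Related Work

**Dimensional Collapse.** Jing et al. (2022) analyze gradient flow in linear networks. Ziyin et al. (2023) solve a quartic approximation of the landscape for linear models, including a relaxed form of normalization. Gui et al. (2023) observe that effective rank falls as the temperature rises. Gui et al. (2025) treat general dual encoders, assuming that perfect alignment is possible and sending the temperature to zero. Their notion of intrinsic dimension is defined up to nonlinear injections and does not bound the linear rank.

**Finitely Many Classes.** Awasthi et al. (2022) and Nguyen et al. (2026) characterize optimal representations for class-based sampling, using convexity in the Gram matrix. The closest result to ours is due to Behnia & Thrampoulidis (2024). For the supervised contrastive loss on $n$ points with largest class size $n_{\max}$, they prove that local minimizers are constant on classes when $\tau>2/\log\frac{n-1}{n_{\max}-1}$. These minimizers are global when the dimension exceeds the number of classes. Their proof swaps two points of one class, and they name the self-supervised setting as a further goal. Theorem 4.4 obtains the population form of their threshold without any classes.

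**Sampling and Realizability.** Zimmermann et al. (2021) interpret InfoNCE as conditional distribution matching. Zaliaduonis et al. (2026) introduce the diversity condition and study its failure when the embedding and latent dimensions agree. Vock et al. (2026) study when exact matching is geometrically possible.

**Low-Rank Semidefinite Optimization.** For linear costs on $n$ points, the general rank bound is of order $\sqrt n$ (Pataki, 1998; Boumal et al., 2020). Wu (2026) gives size-independent landscape guarantees for linear costs of bounded rank-width. We borrow three tools:

- optimality of rank-deficient second-order points (Burer & Monteiro, 2005; Journée et al., 2010);
- averaging the Hessian over tangent directions (Mei et al., 2017);
- counting eigenvalues after a change of weight (Birman, 1961; Schwinger, 1961).

The new steps are an integrability bound for the reciprocal Lagrange multiplier and an argument that turns approximate low rank into exact low rank.

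## 3. Preliminaries

### 3.1 Sampling Mechanism

Let $\mathcal X$ be a standard Borel space with a measure $\mu$. We treat two settings together.

- **Shared.** Here $\mu(\mathcal X)=1$, and the set of comparable pairs is $\mathcal D=\mathcal X^2$.
- **Dual.** Here $\mathcal X=\mathcal X_1\sqcup\mathcal X_2$ consists of two modalities with $\mu(\mathcal X_i)=1$, and $\mathcal D$ is the set of cross-modal pairs.

In both settings, $\mathcal D_x=\{y:(x,y)\in\mathcal D\}$ has measure one. A *sampler* is a symmetric kernel $p\ge0$ that vanishes off $\mathcal D$ and satisfies $\int p(x,y)\,d\mu(y)=1$. An anchor $x$ receives a positive $y_0\sim p(x,\cdot)\mu$ and independent negatives $y_1,\dots,y_M\sim\mu|_{\mathcal D_x}$.

### 3.2 InfoNCE Loss

An *encoder* is a measurable map $h:\mathcal X\to\mathbb S^{d-1}$. In the dual setting, its two restrictions are the two towers. Its *Gram kernel* is $G(x,y)=h(x)^\top h(y)$. Its *rank* is the dimension of the smallest subspace that contains $h(x)$ for almost every $x$.

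For a temperature $\tau>0$, put
$$\beta=1/\tau,\qquad \Gamma=e^{2/\tau},\qquad Z(x)=\int_{\mathcal D_x}e^{\beta G(x,y)}d\mu(y).$$
The loss with $M$ negatives and its asymptotic form are
$$\mathcal L_M(h)=\int\mathbb E\left[-\log\frac{e^{\beta G(x,y_0)}}{\sum_{j=0}^Me^{\beta G(x,y_j)}}\right]d\mu(x),$$
$$\mathcal L_\infty(h)=-\beta\iint pG\,d\mu\,d\mu+\int\log Z\,d\mu.$$
In the dual setting, these sum the two directions of the CLIP loss.

An encoder is *optimal* if it minimizes the loss among encoders of all dimensions. It is *second-order stationary* if, for every bounded measurable $v$ with $v(x)\perp h(x)$, the loss of $(h+tv)/\|h+tv\|$ has zero first derivative and nonnegative second derivative at $t=0$. Every local minimizer is second-order stationary.

### 3.3 Violated Diversity

In this notation, the diversity condition of Zaliaduonis et al. (2026) requires $p>0$ almost everywhere on $\mathcal D$. We use two quantities to measure how far a sampler is from diverse.

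**Definition 3.1 (Reach and Concentration).**
$$s=\operatorname*{ess\,sup}_x\ \mu\{y:p(x,y)>0\},\qquad \chi=\operatorname*{ess\,inf}_x\int p(x,y)^2\,d\mu(y).$$

Thus $s<1$ means that diversity fails uniformly over anchors. Cauchy–Schwarz gives $\chi\ge1/s$. The model density $e^{\beta G(x,y)}/Z(x)$, in contrast, always lies in $[\Gamma^{-1},\Gamma]$.

## 4. Theoretical Results

We make two assumptions throughout.

- **(A1)** There is a measurable map $\phi$ from $\mathcal X$ to a separable Hilbert space, with $\|\phi(x)\|^2\le B$ and $p(x,y)=\langle\phi(x),\phi(y)\rangle$ on $\mathcal D$.
- **(A2)** All measurable encoders are allowed.

To interpret (A1), suppose the views are conditionally independent given a latent source $z$. Then $\phi(x)$ can be taken to be the density of the posterior of $z$ relative to its prior. The assumption says that the order-two Rényi divergence between them is at most $\log B$. It requires no smoothness, symmetry or finite rank. It implies $p\le B$ and $1\le\chi\le B$.

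**Definition 4.1 (Exact Collapse).** A loss *collapses with parameters $(R,d_0)$* if:

1. an optimal encoder exists, and every global minimizer in every dimension has rank at most $R$;
2. in every dimension $d\ge d_0$, every second-order stationary encoder is optimal and has rank at most $R$.

A loss *never collapses* if, in every dimension $d$, global minimizers exist and every second-order stationary encoder has rank $d$.

### 4.1 Full-Support Sampling

Bounded information is not sufficient for collapse.

**Theorem 4.2 (Full Rank Under Diversity).** *In either setting and for every $\tau$, there is a sampler with $p\ge\Gamma^{-1}$ on $\mathcal D$ and $B\le e^{1/\tau}$ for which $\mathcal L_M$ never collapses, for any $1\le M\le\infty$.*

*Proof.* See Appendix A.4.

*Proof sketch.* Choose $\log p$ to have infinite rank and to be realizable in the limit $d\to\infty$. Then an unused direction can always lower the loss.

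### 4.2 Dual Encoders Under Violated Diversity

**Theorem 4.3 (Collapse at Every Temperature).** *In the dual setting, suppose $s<1$. For every $\tau>0$ there are finite $R$ and $d_0$, depending only on $(B,s,\tau)$, such that $\mathcal L_M$ collapses with parameters $(R,d_0)$ for all $1\le M\le\infty$. For $M=\infty$ one may take*
$$R=\frac{24\,\Gamma^5(B+\Gamma)^3}{(1-s)^2},\qquad d_0=8(1+1/\tau)R.$$

*Proof.* See Appendices A.2 and A.3.

*Proof sketch.* Let $W$ be the residual between the sampler and the model. Stationarity reads $Wh=\lambda h$, where $\lambda(x)$ is the multiplier of the constraint $\|h(x)\|=1$. The model cannot match the zeros of $p$, so $W$ stays away from zero there. At an optimum, this forces an upper bound on $\int d\mu/\lambda$.

The coordinates of $\lambda h$ are fixed vectors of the operator with kernel $W$ on $L^2(\mu/\lambda)$. A bounded kernel on a space of bounded mass has boundedly many independent fixed vectors. A further argument shows that second-order points in high dimension are optima.

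An arbitrarily small uniform support gap therefore rules out the behavior in Theorem 4.2. Beyond dimension $R$, additional coordinates do not lower the optimal loss at all.

### 4.3 Shared Encoders and the Critical Temperature

**Theorem 4.4 (Collapse Above a Critical Temperature).** *In the shared setting, suppose $\chi>\Gamma$. This holds in particular when $s<1$ and $\tau>2/\log(1/s)$. There are finite $R$ and $d_0$, depending only on $(B,\chi,\tau)$, such that $\mathcal L_M$ collapses with parameters $(R,d_0)$ for all $1\le M\le\infty$. For $M=\infty$ one may take*
$$R=\frac{B(B+\Gamma)}{\chi-\Gamma},\qquad d_0=8(1+1/\tau)R.$$

*Proof.* See Appendices A.2 and A.3.

*Proof sketch.* With one tower, optimality bounds only the positive spectrum of $W$, so attraction must outweigh repulsion. A trace inequality makes this precise and gives $\int d\mu/\lambda\le B/(\chi-\Gamma)$ for $M=\infty$. The rest is as in Theorem 4.3.

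The temperature condition cannot be removed, and its constant $2$ cannot be lowered.

**Theorem 4.5 (Sharpness of the Threshold).** *Let $s_0\in(0,1)$ and $s_0e^{2/\tau}\ge5000$. There is a shared sampler with conditionally independent views, finite $B$ and reach at most $s_0$, for which $\mathcal L_\infty$ never collapses.*

*Proof.* See Appendix A.4.

*Proof sketch.* One group of observations is best represented by a vector of length less than one. Normalization makes its members spend the remaining length on unrelated directions, and further directions always help.

For $\mathcal L_\infty$, the largest inverse temperature up to which reach $s$ guarantees collapse therefore lies between $\frac12\log\frac1s$ and $\frac12\log\frac1s+4.3$.

## 5. Worked Examples

**Overlapping Augmentations.** Let the source be uniform on $\mathbb R/\mathbb Z$, and let each view add uniform noise from an interval of length $a<1/2$. Then
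$$p(x,y)=a^{-1}\bigl(1-\operatorname{dist}(x,y)/a\bigr)_+,\qquad B=1/a,\quad s=2a,\quad \chi=2/(3a).$$
There are no classes, and $p$ has infinitely many positive eigenvalues. The spectral contrastive loss (HaoChen et al., 2021), which computes a best rank-$d$ approximation of $p$, uses all $d$ dimensions. Dual InfoNCE collapses at every temperature. For a shared encoder with $a=1/30$ and $\tau=1$, every minimizer of $\mathcal L_\infty$ has rank at most $88$, however large $d$ is.

**Equal Classes.** Take $N$ disjoint classes of equal mass, with $p=N$ within classes, so that $B=\chi=N$. The optimal shared encoder for $\mathcal L_\infty$ is the regular simplex, of rank $N-1$ (Appendix A.4). Theorem 4.4 gives
$$R=\frac{N(N+\Gamma)}{N-\Gamma}=N+2\Gamma+o(1)\qquad(N\to\infty).$$
The leading constant is therefore sharp. The example also shows that some bound such as (A1) is necessary.

## 6. Conclusion

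Exact dimensional collapse requires neither a restricted architecture nor discrete classes. Under (A1), a uniform support gap forces it for dual encoders at every temperature. For shared encoders, it is forced above the temperature $2/\log(1/s)$, which is asymptotically sharp.

**Limitations and future work.** The results concern population losses, and we report no experiments. The conditions are sufficient and sharp in the senses stated, but they do not classify every individual sampler. The dual and finite-$M$ bounds are not optimized. For image augmentations $B$ may be very large, so the bounds do not predict ranks measured in practice. Singular samplers, including the fixed-coordinate model of Zaliaduonis et al. (2026), fall outside (A1).

## Impact Statement

This work is theoretical. It shows that low embedding rank can be a property of the exact optimum, which matters when rank is used to diagnose training failures.

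## A. Theoretical Results: Proofs

Integrals with no displayed measure are taken against $\mu$. Put $H=B+\Gamma$ and $a_0=1/(1+\Gamma)$.

### A.1 Convexity and Stationarity

Write the loss as $F(G)$. The same formulas define $F$ on all bounded symmetric kernels, and $F$ is smooth in the supremum norm.

**Lemma A.1 (The Residual).** *$F$ is convex. If it is constant on the segment from $G$ to $G'$, then $G'-G$ is almost everywhere constant on $\mathcal D$. For $|G|\le1$,*
$$F'(G)[\Delta]=-\beta\iint W\Delta,\qquad F''(G)[\Delta,\Delta]\le\beta^2H\iint\Delta^2.$$
*The residual $W$ is symmetric and vanishes off $\mathcal D$. On $\mathcal D$,*
$$W=A\,(p-\omega),\qquad a_0\le A\le1,\qquad \Gamma^{-1}\le\omega\le\Gamma.\tag{1}$$
*For $M=\infty$, we have $A=1$ and $\omega=\frac12e^{\beta G}\bigl(Z(x)^{-1}+Z(y)^{-1}\bigr)$. For every $M$, if $p=e^{\beta G}/Z_0$ on $\mathcal D$ with $Z_0$ constant, then $W=0$.*

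*Proof.* For $M=\infty$, the formulas follow by differentiation, using $e^{-\beta}\le Z\le e^\beta$. The second derivative is $\beta^2$ times the integrated variance of $\Delta(x,\cdot)$ under the model density.

For finite $M$, let $\pi_0,\dots,\pi_M$ be the softmax weights and put $\Delta_j=\Delta(x,y_j)$. Define
$$a(x,y)=\mathbb E[1-\pi_0\mid y_0=y],\qquad b(x,y)=M\,\mathbb E[\pi_1\mid y_1=y].$$
Then $F'[\Delta]=-\beta\iint_{\mathcal D}(pa-b)\Delta$, and
$$F''[\Delta,\Delta]=\beta^2\int\mathbb E\operatorname{Var}_\pi(\Delta_j)\le\beta^2\iint_{\mathcal D}\bigl(p(1-a)+b\bigr)\Delta^2.$$
All exponentiated scores lie in $[e^{-\beta},e^\beta]$, so $a_0\le a\le1$.

Put $\zeta_j=e^{\beta G(x,y_j)}$ and $c=e^{\beta G(x,y)}+\sum_{j\ge2}\zeta_j$. By exchangeability of the negatives,
$$a=M\,\mathbb E\frac{\zeta_1}{c+\zeta_1},\qquad b=M\,\mathbb E\frac{e^{\beta G(x,y)}}{c+\zeta_0}.$$
Consequently,
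$$\frac a\Gamma\le M\,\mathbb E\frac{e^{-\beta}}{c+e^\beta}\le b\le M\,\mathbb E\frac{e^\beta}{c+e^{-\beta}}\le\Gamma a.$$
This proves the bound on $F''$. Taking $A$ and $A\omega$ to be the symmetrizations of $a$ and $b$ gives (1). If $p=e^{\beta G}/Z_0$, the law of $\zeta_0$ is that of $\zeta_1$ reweighted by $\zeta_1/Z_0$, so $b=pa$.

For every $M$, the variance formula gives convexity. Zero variance forces $\Delta(x,\cdot)$ to be almost everywhere constant on $\mathcal D_x$. For finite $M$, this uses the independence of $y_0$ and $y_1$. Symmetry of $\Delta$ makes the constant independent of $x$. ∎

Convex combinations of Gram kernels are Gram kernels of concatenated encoders. Hence **the Gram kernels of two optimal encoders differ by a constant on $\mathcal D$**. In the shared setting the constant is zero, because both kernels have essential supremum one.

For an encoder $h$, define
$$\lambda(x)=\int W(x,y)G(x,y)\,d\mu(y).$$
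By (1), $|W|\le H$ and $|\lambda|\le1+\Gamma$. Say that a bounded function $\ell$ *dominates* a kernel $K$ if
$$\iint K(x,y)f(x)f(y)\le\int\ell f^2\quad\text{for all bounded measurable }f.$$

**Lemma A.2 (Optimality Conditions).**

*(a) If $h$ is second-order stationary, then $\int W(x,y)h(y)\,d\mu(y)=\lambda(x)h(x)$ almost everywhere. Moreover, every bounded tangent field $v$ satisfies*
$$\iint W\,v(x)^\top v(y)\le\int\lambda\|v\|^2+2\beta H\iint\bigl(v(x)^\top h(y)\bigr)^2.\tag{2}$$

*(b) If $h$ is second-order stationary and has rank less than $d$, then $\lambda$ dominates $W$.*

*(c) If $\lambda$ dominates $W$, then $h$ is optimal.*

*Proof.* The Gram kernel of $(h+tv)/\|h+tv\|$ is $G+t\Delta+t^2\Delta'+O(t^3)$, where
$$\Delta=v(x)^\top h(y)+h(x)^\top v(y),$$
$$\Delta'=v(x)^\top v(y)-\tfrac12G\,\bigl(\|v(x)\|^2+\|v(y)\|^2\bigr).$$
The first-order condition says that $Wh$ has no tangential component, so $Wh=\lambda h$. The second-order condition is $F'[\Delta']+\frac12F''[\Delta,\Delta]\ge0$. Since $\iint\Delta^2\le4\iint(v(x)^\top h(y))^2$, Lemma A.1 gives (2).

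For (b), take $v=fe$ with $e$ a unit vector orthogonal to $h$ almost everywhere.

For (c), let $h'$ be any encoder, with coordinates $h_i'$ and Gram kernel $G'$. Convexity gives
$$F(G')-F(G)\ge\beta\iint W(G-G')=\beta\sum_i\Bigl(\int\lambda\,h_i'^2-\iint W\,h_i'(x)h_i'(y)\Bigr)\ge0.\qquad∎$$

The *noisy extension* of a sampler replaces $\mathcal X$ by $\mathcal X\times[0,1]$, with Lebesgue measure on the new coordinate $t$. The kernel $p$ ignores $t$, so $B$, $s$ and $\chi$ are unchanged.

**Lemma A.3 (Noisy Extensions).** *On a noisy extension, the loss attains its minimum in every dimension. The Gram kernel of any optimal encoder is independent of the noise coordinates almost everywhere on $\mathcal D$.*

*Proof.* We use the standard Young-measure relaxation. Identify $\mathcal X$ with a Borel subset of a compact interval, using disjoint intervals for the two modalities. The loss depends only on the law of $(x,h(x,t))$. By disintegration and randomization, every measure on $\mathcal X\times\mathbb S^{d-1}$ with first marginal $\mu$ is such a law.

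These measures form a weakly compact set. The loss is weakly continuous on it. This is immediate when $p$ is replaced by a continuous function, and approximating $p$ in $L^1(\mu\otimes\mu)$ approximates the loss uniformly. A minimizer therefore exists.

If $h$ is optimal, then $h(x,t_1)$ and $h(x,t_2)$ are both optimal on $\mathcal X\times[0,1]^2$. Their Gram kernels differ by a constant on $\mathcal D$ and have the same integral there, so they agree. Fubini's theorem gives the claim. ∎

### A.2 Support Mismatch Bounds the Reciprocal Multiplier

For a kernel $T$, let $\gamma(T)$ be the infimum of $\sup\|\alpha\|\sup\|\alpha'\|$ over measurable Hilbert-space factorizations $T(x,y)=\langle\alpha(x),\alpha'(y)\rangle$. Direct sums show that $\gamma$ is subadditive. Tensor products show that it is submultiplicative under pointwise products.

A factorization writes $T:L^2(\nu')\to L^2(\nu)$ as a product of two Hilbert–Schmidt operators. Its trace norm therefore satisfies
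$$\|T\|_1\le\gamma(T)\sqrt{|\nu|\,|\nu'|},\tag{3}$$
where $|\nu|$ is the total mass. For $M=\infty$, the power series gives $\gamma(e^{\beta G})\le e^\beta$. Hence $\gamma(\omega)\le\Gamma$ and $\gamma(W)\le H$, on each cross-modal block in the dual setting. We write $K_\nu$ for the operator with kernel $K$ on $L^2(\nu)$.

**Lemma A.4 (Mass Bound).** *Under the hypotheses of Theorem 4.3 or 4.4, there are $V\ge2$ and $\xi_0\in(0,\frac12]$, depending only on the parameters listed there, with the following property.*

*Let $W$ be the residual of any encoder. Let $n(x)$ be a measurable unit vector field, let $0\le\xi\le\xi_0$, and put*
$$C(x,y)=1-\xi+\xi\bigl(n(x)^\top n(y)\bigr)^2.$$
*If $|\ell|\le\Gamma+2$ and $\ell$ dominates the pointwise product $K=WC$, then $\ell>0$ almost everywhere and $\int1/\ell\le V$.*

*For $M=\infty$, the following values work:*

- *Dual: $\xi_0=\frac12$ and $V=24\Gamma^5H^2/(1-s)^2$.*
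- *Shared: $\xi_0=\frac{\chi-\Gamma}{2\chi}$ and $V=\frac{2B}{\chi-\Gamma}$. For $\xi=0$ the bound improves to $V/2$.*

*Proof.* Note that $\frac12\le C\le1$ and $\gamma(C)\le1$.

In the shared setting, define $J\alpha=\langle\alpha,\phi(\cdot)\rangle\in L^2(\mu)$ and $\Sigma=J^*J$. The operator $JJ^*$ has the symmetric Markov kernel $p$, so it is a contraction. Therefore
$$0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma\le B,\qquad\|J\phi(x)\|^2\ge\chi\ \text{ a.e.}\tag{4}$$

**Step 1: $\ell\ge0$.** Suppose $E=\{\ell\le-c\}$ has positive measure for some $c>0$. We contradict domination with an indicator function.

- In the dual setting, use $E\cap\mathcal X_i$ for a suitable $i$. The kernel vanishes on its square.
- In the shared setting, if $E$ contains an atom $x$, use $\{x\}$. By (4), $p(x,x)\ge\chi>\Gamma$, so $K(x,x)>0$.
- Otherwise, use $E'\subset E$ with $0<\mu(E')<c/H$. Domination would give $-H\mu(E')^2\le-c\mu(E')$, which is false.

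We may now replace $\ell$ by $\ell+\varepsilon$ and let $\varepsilon\downarrow0$ at the end, by monotone convergence. So assume $\varepsilon\le\ell\le3\Gamma$, and put $d\nu=d\mu/\ell$. Substituting $f=u/\ell$ in the definition of domination gives
$$K_\nu\preceq I.\tag{5}$$
It remains to bound $|\nu|$.

**Step 2: Dual setting.** Put $\delta=1-s$. For $u_i$ supported on $\mathcal X_i$, inequality (5) reads $2\langle u_1,K_\nu u_2\rangle\le\|u_1\|^2+\|u_2\|^2$. The cross-modal block of $K_\nu$ thus has norm at most one.

We have $f\,d\mu=\ell f\,d\nu$ and $\|\ell f\|_{L^2(\nu)}^2\le3\Gamma\|f\|_{L^2(\mu)}^2$. Hence the operator $K:L^2(\mathcal X_2,\mu)\to L^2(\mathcal X_1,\nu)$ has norm at most $\sqrt{3\Gamma}$.

Suppose a kernel $T$ on $\mathcal X_1\times\mathcal X_2$ satisfies $\int K(x,y)T(x,y)\,d\mu(y)\ge c>0$ for almost every $x$. Trace duality and (3) give
$$c\,\nu(\mathcal X_1)\le\iint KT\,d\mu(y)\,d\nu(x)\le\sqrt{3\Gamma}\,\gamma(T)\sqrt{\nu(\mathcal X_1)}.$$
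The choices of $T$ below work equally with the modalities exchanged, so $|\nu|\le6\Gamma\gamma(T)^2/c^2$.

For $M=\infty$, take $T=W$. Then $KT=CW^2\ge0$, and $|W|\ge\Gamma^{-1}$ wherever $p=0$ on $\mathcal D$. We may take $c=\delta/(2\Gamma^2)$, which gives the stated $V$.

For arbitrary $M$, take $\xi_0=\frac12$ and $T=-(1-p/B)^j$, so that $\gamma(T)\le2^j$. By (1),
$$KT\ge\frac{a_0}{2\Gamma}\mathbf 1_{\{p=0\}}-p(1-p/B)^j\ge\frac{a_0}{2\Gamma}\mathbf 1_{\{p=0\}}-\frac Bj.$$
With $j=\lceil4B\Gamma/(a_0\delta)\rceil$, we may take $c=a_0\delta/(4\Gamma)$.

**Step 3: Shared setting, $M=\infty$.** Put $S=(1-\xi)p_\nu$. The kernel $pC-(1-\xi)p$ is positive semidefinite by the Schur product theorem. Thus (5) gives $S-I\preceq(\omega C)_\nu$. Take the trace over the eigenspaces of $S$ with eigenvalue above one. By (3),
$$\operatorname{tr}(S-I)_+\le\Gamma|\nu|.$$
The operator $S'=(1-\xi)\int\phi\otimes\phi\,d\nu$ has the same nonzero eigenvalues as $S$, and $S'\preceq I+(S'-I)_+$. Using (4),
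$$(1-\xi)\chi|\nu|\le\operatorname{tr}(S'\Sigma)\le\operatorname{tr}\Sigma+\operatorname{tr}(S'-I)_+\le B+\Gamma|\nu|.$$
So $|\nu|\le B/((1-\xi)\chi-\Gamma)$, which gives both stated bounds.

**Step 4: Shared setting, arbitrary $M$.** Take $\xi_0=\frac12$ and put $\chi'=(\chi+\Gamma)/2$. For each $\theta>0$, the contraction $J$ has at most $B/\theta^2$ singular values above $\theta$. The vectors $J\phi(x)$ therefore lie within $\theta\sqrt B$ of a ball of radius $\sqrt B$ and dimension at most $B/\theta^2$.

It follows that $\mathcal X$ splits into at most $N_0(B,\chi,\tau)$ measurable cells, on each of which $J\phi$ has diameter at most $\sqrt{\chi-\Gamma}$. Let $E$ be a cell of positive measure. By (4), $\langle J\phi(x),J\phi(y)\rangle\ge\chi'$ almost everywhere on $E^2$. Hence
$$\iint_{E^2}p\,d\nu\,d\nu=\Bigl\|\int_E\phi\,d\nu\Bigr\|^2\ge\Bigl\|J\int_E\phi\,d\nu\Bigr\|^2\ge\chi'\nu(E)^2.$$
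By (1),
$$Kp^j\ge\tfrac{a_0}2(p-\Gamma)_+\,p^j-\Gamma^{j+1}.$$
The right side is convex and nondecreasing in $p\ge0$. Since $\chi'>\Gamma$, we can choose $j=j(\chi,\tau)$ so that its value at $p=\chi'$ is at least one.

Apply Jensen's inequality, and then apply (5) to each coordinate of $\mathbf 1_E\phi^{\otimes j}$:
$$\nu(E)^2\le\iint_{E^2}Kp^j\,d\nu\,d\nu\le\int_E\|\phi\|^{2j}d\nu\le B^j\nu(E).$$
Summing over cells gives $|\nu|\le N_0B^j$. ∎

### A.3 Proof of Theorems 4.3 and 4.4

Take $V$ and $\xi_0$ from Lemma A.4. For any finite measure $\nu$,
$$\|W_\nu\|_{\mathrm{HS}}\le H|\nu|,\qquad\text{and}\qquad\|W_\nu\|_1\le H|\nu|\ \text{ if }M=\infty.\tag{6}$$
In the dual setting, the second bound follows by applying (3) to the two blocks.

Set $r=\lfloor4H^2V^2\rfloor$ in general, or $r=\lfloor2HV\rfloor$ for the explicit bounds at $M=\infty$. If $|\nu|\le V$, then $W_\nu$ has at most $r$ eigenvalues above $\frac12$.

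Let $h$ be second-order stationary in a dimension $d$ for which $k=d-r$ satisfies
$$k-1>\max\{4\beta HV,\ 1/\xi_0\}.\tag{7}$$

**Step 1: Perturb the least-used directions.** Write $\Pi_U$ for the orthogonal projection onto $U$. Let
$$m=\min_{\dim U=k}\int\|\Pi_Uh\|^2\le2,$$
and let $U$ attain the minimum. Let $n(x)$ be the direction of $\Pi_Uh(x)$, or a fixed unit vector of $U$ where this projection vanishes. Then $\Pi_x=\Pi_U-n(x)n(x)^\top$ is a projection of rank $k-1$ that annihilates $h(x)$.

For bounded $f$, apply (2) to the fields $v_i(x)=f(x)\Pi_xe_i$, where $(e_i)$ is an orthonormal basis of $\mathbb R^d$. They satisfy
$$\sum_i\|v_i(x)\|^2=(k-1)f(x)^2,$$
$$\sum_iv_i(x)^\top v_i(y)=f(x)f(y)\Bigl(k-2+\bigl(n(x)^\top n(y)\bigr)^2\Bigr),$$
$$\sum_i\bigl(v_i(x)^\top h(y)\bigr)^2\le f(x)^2\|\Pi_Uh(y)\|^2.$$
Summing and dividing by $k-1$ shows that $\ell=\lambda+\eta$ dominates $WC$, where
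$$\xi=\frac1{k-1},\qquad\eta=\frac{2\beta Hm}{k-1}.$$
By (7), $\xi\le\xi_0$ and $\eta\le1$. Lemma A.4 gives $\ell>0$ almost everywhere and $|\nu|\le V$ for $d\nu=d\mu/\ell$.

**Step 2: Those directions are unused.** For $e\in\mathbb R^d$, put $g=e^\top h$ and $u=\ell g$. Since $Wh=\lambda h$,
$$\langle u,W_\nu u\rangle_{L^2(\nu)}=\int\lambda g^2,\qquad\|u\|_{L^2(\nu)}^2=\int\ell g^2.$$
Require $u$ to be orthogonal to the eigenfunctions of $W_\nu$ with eigenvalue above $\frac12$. This imposes at most $r$ linear conditions on $e$, so it holds on a $k$-dimensional subspace $U'$. For $e\in U'$ we get $\int\lambda g^2\le\frac12\int\ell g^2$, that is,
$$\int\ell g^2\le2\eta\int g^2.$$
Sum over an orthonormal basis of $U'$ and put $w=\|\Pi_{U'}h\|^2\le1$. By Cauchy–Schwarz,
$$\Bigl(\int w\Bigr)^2\le\int\ell w\int\frac w\ell\le2\eta V\int w.$$
Therefore
$$m\le\int w\le2\eta V=\frac{4\beta HV}{k-1}\,m.$$
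By (7), $m=0$. So $h$ has rank at most $r<d$. By Lemma A.2, $\lambda$ dominates $W$ and $h$ is optimal.

**Step 3: Count the rank.** Apply Lemma A.4 again, with $\xi=0$ and $\ell=\lambda$. Then $\lambda>0$ almost everywhere, and $d\nu=d\mu/\lambda$ has mass at most $V$. The map $g\mapsto\lambda g$ embeds the span of the coordinates of $h$ in the eigenspace of $W_\nu$ with eigenvalue one. By (6), the rank is at most $H^2V^2$.

For $M=\infty$, the rank is at most $H|\nu|$. This is at most $HV$ in the dual setting and $HV/2$ in the shared setting, which are the stated values of $R$. In both settings, $HV\le2R$ and $2\le1/\xi_0\le R$. If $d\ge8(1+\beta)R$, then $k-1\ge8\beta R+3R$, so (7) holds. This proves part 2 of Definition 4.1.

**Step 4: Existence and smaller dimensions.** By Lemma A.3, the noisy extension has a minimizer $h$ in a dimension satisfying (7). By Steps 1–3, it is optimal, has rank at most $R$, and has $\lambda>0$.

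Its Gram kernel ignores the noise on $\mathcal D$, so $W$, $\lambda$ and $Wh$ ignore it too. Hence $h=Wh/\lambda$ is an optimal encoder on $\mathcal X$ itself.

This encoder fits in every dimension $d\ge\lfloor R\rfloor$. Any global minimizer in such a dimension is therefore optimal. After padding it with zero coordinates, Steps 1–3 apply and bound its rank by $R$. In smaller dimensions the bound is trivial. ∎

### A.4 Proofs for the Examples

By Lemmas A.2 and A.3, a loss on a noisy extension never collapses if it has no optimal encoder.

**Proof of Theorem 4.2.** Take the noisy extension of the uniform circle, with one copy per modality in the dual setting. On $\mathcal D$, put
$$G_0(x,y)=\sum_{j\ge1}2^{-j}\cos j(x-y),\qquad p=e^{\beta G_0}/Z_0,$$
where $Z_0\in[1,e^\beta]$ is the normalizing constant. Expanding the exponential gives (A1) with $B\le e^\beta$. Also $p\ge\Gamma^{-1}$.

By Lemma A.1, the residual vanishes at $G_0$, so $G_0$ minimizes $F$. It is the uniform limit of the Gram kernels $2^{-N}+\sum_{j\le N}2^{-j}\cos j(x-y)$. An optimal encoder would therefore satisfy $F(G)=F(G_0)$. Lemma A.1 would then give $G=G_0+\text{const}$ on $\mathcal D$. That kernel has infinite rank, so no optimal encoder exists. ∎

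**Proof of Theorem 4.5.** Note that $\beta>\log3$.

**Step 1: A reference sampler.** Each view has a label in $\{0,1,2\}$ and an independent noise coordinate. The source has three states:

- With probability $1-s_0$, both labels are $0$.
- With probability $s_0/2$, both labels are $1$.
- With probability $s_0/2$, the labels are independent and uniform on $\{1,2\}$.

Views with label $0$ also carry an independent uniform word in $\{1,\dots,n\}^k$, where $n$ and $k$ are chosen in Step 4. Labels $1$ and $2$ have masses $3s_0/4$ and $s_0/4$, and
$$s_0p_{11}=\tfrac{10}9,\qquad s_0p_{12}=\tfrac23,\qquad s_0p_{22}=2.$$
Up to an additive constant, $\mathcal L_\infty$ equals
$$\mathcal E(h)=\int\mathrm{KL}\bigl(p(x,\cdot)\,\big\|\,e^{\beta G(x,\cdot)}/Z(x)\bigr)\,d\mu(x).$$

**Step 2: $\inf\mathcal E\le9/\Gamma$.** Let $\rho=\sqrt{1-\tau\log3}$. Assign to the three labels the vectors
$$m_0=e_0,\qquad m_1=-\rho e_0+\sqrt{\tau\log(5/3)}\,e_1,\qquad m_2=-\rho e_0+\sqrt{\tau\log3}\,e_2.$$
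For $a,b\in\{1,2\}$,
$$e^{\beta m_a^\top m_b}=\tfrac12e^\beta s_0p_{ab},\qquad e^{\beta m_0^\top m_a}\le e^{-\beta\rho^2}=3e^{-\beta}.$$
For this Gram kernel, the model density is proportional to $p(x,\cdot)$ on the support of $p(x,\cdot)$. Only the mass placed outside that support contributes, so
$$\mathcal E\le s_0\log\Bigl(1+\frac6{s_0\Gamma}\Bigr)+(1-s_0)\log\Bigl(1+\frac{3s_0}{(1-s_0)\Gamma}\Bigr)\le\frac9\Gamma.$$
The vectors $m_0$ and $m_2$ have unit length, while $\|m_1\|<1$. Split label $1$ into $N$ equal pieces using the noise. On each piece, complete $m_1$ to unit length with a new orthogonal direction. This changes the Gram kernel on a set of measure at most $1/N$ in each row. As $N\to\infty$, the losses of these encoders converge to the value just bounded.

**Step 3: Encoders constant on labels $1$ and $2$.** Let $h$ take the values $h_1$ and $h_2$ on these labels, and put $\theta=e^{\beta(h_1^\top h_2-1)}$. For anchors with these labels, conditioning the model on $\{1,2\}$ only decreases the divergence. After conditioning, the probabilities of switching label are:

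| Anchor label | Model | Sampler |
|---|---|---|
| $1$ | $\theta/(3+\theta)$ | $1/6$ |
| $2$ | $3\theta/(1+3\theta)$ | $1/2$ |

If $\theta\le3/7$, the first row differs by at least $1/24$. Otherwise the second differs by at least $1/16$. Pinsker's inequality gives
$$\mathcal E(h)\ge\min\Bigl\{\frac{s_0}{384},\frac{s_0}{512}\Bigr\}=\frac{s_0}{512}>\frac9\Gamma.$$

**Step 4: Restrict the reach.** Modify the sampler on label $0$. The source now also selects a uniform position and a uniform letter. Both words have that letter in that position and are otherwise independent and uniform. The marginal is unchanged. The views remain conditionally independent given a finite source, so (A1) holds.

On label $0$, the operator with kernel $p$ changes by
$$f\mapsto\frac1k\sum_{i=1}^k\bigl(\mathbb E[f\mid\text{letter }i]-\mathbb Ef\bigr).$$
This is $1/k$ times an orthogonal projection. The loss of every encoder therefore changes by at most $\beta/k$.

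Choose $k$ with $2\beta/k<s_0/512-9/\Gamma$, and then choose $n\ge k/s_0$. Anchors with label $0$ reach mass at most $k/n\le s_0$. The other anchors reach mass $s_0$.

By Steps 2 and 3, no encoder that is constant on each of labels $1$ and $2$ is optimal for the modified sampler. But by Lemma A.3, an optimal encoder has a constant Gram kernel within each of these labels. That constant equals the essential supremum, which is one, so the encoder is constant there. Hence no optimal encoder exists. ∎

**Equal Classes.** For the simplex encoder in Section 5, $Z$ is constant. Thus $\omega$ takes one value within classes and a value $c>0$ across classes. Its rows integrate to one, so $W=c(p-1)$. The kernel $p-1$ is the orthogonal projection onto mean-zero functions of the class. Hence $\lambda=c$ dominates $W$, and the simplex is optimal by Lemma A.2(c). The optimal Gram kernel is unique, so every optimal encoder has rank $N-1$. ∎
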